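# Gain-Free Stability Bounds for Graph Signal Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models for graph signals often combine a prescribed graph filter with a learned vector field, so errors in the graph reach the generated distribution. Schmidt and Mateos recently bounded the resulting Wasserstein error. Their filter term grows linearly with the filter gain $\kappa$ and like $\sqrt N$ with the number of nodes. We show that both kinds of growth disappear for every low-pass polynomial filter of the normalized Laplacian. The factor $\kappa\sqrt N$ is replaced by one of order $\min\{\kappa,\sqrt\kappa,1+M\}$, where $M$ is the Lipschitz constant of the learned field, and all three regimes are attained. The constant is absolute for heat diffusion and for the filters of Schmidt and Mateos. For monotone filters of order $K$, its worst case has exact order $K^2$. We also treat finite perturbations. Finally, we determine the least possible sensitivity of reference dynamics with smoothness tolerance $\eta$, which is $\frac12(1-\sqrt{\eta/2})$.

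## I. Introduction

Continuous-time generative models move samples from a source distribution to a target along a learned differential equation. When the samples are signals on a network, the graph can enter twice: through a graph neural network (GNN) that supplies the learned field, and through a graph filter that supplies the reference dynamics [4], [5]. The graph is usually an estimate, so one needs to know how much of its error reaches the output.

**Stability of the generated distribution.** Schmidt and Mateos studied this question for GNN flows [3], and then for models with a reference filter [1], [2]. To our knowledge, [1, Thm. 1] is the best available bound for the latter. It charges the filter $h$ a constant $\Gamma_H=C_{\rm IL}(h)(1+\delta\sqrt N)$ taken from [6], where $C_{\rm IL}$ is the integral Lipschitz constant and $\delta\le8$ measures eigenvector misalignment. Doubling the filter doubles this constant.

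**The role of dissipation.** A stronger low-pass filter produces a larger drift error. It also damps both that error and the signal components that cause it. The one-sided Lipschitz constant used in [1] cannot detect this damping, since it vanishes for every nonpositive response with $h(0)=0$. We retain the damping by working with the propagator $e^{h(L)}$ and with the dissipated energy.

**Contributions in context.** Our tools are classical. They are the Daleckii–Krein formula and factorization of Schur multipliers [7], [8], which have also been used for relatively bounded perturbations [9], and the sectorial contours of analytic semigroup theory [10, Ch. IX]. Heat semigroup stability was applied to graph learning in [11], and a recent estimate for absolute perturbations, linear in the diffusion time, appears in [12]. The closest time-uniform result we know is [13, Lemma 1.4], where spectral approximation of a random walk is shown to survive arbitrary powers. Its hypothesis forces the two Laplacians to share their kernel, which the perturbations considered here need not do.

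We contribute (i) a Wasserstein bound whose filter constant is uniform in graph size and gain; (ii) matching lower bounds, and a proof that the low-pass condition is necessary for uniformity in the gain; and (iii) the exact optimal value of the design problem of [1], when its objective is replaced by the actual worst-case sensitivity.

**Paper outline.** Section II fixes the model. Section III states the upper and lower bounds, Section IV treats filter design, and Section V discusses limitations. The appendices contain the proofs.

## II. Preliminaries and Problem Statement

### A. Graph Filters and Relative Perturbations

Let $L$ be the normalized Laplacian of a weighted undirected graph on $N$ nodes, so its spectrum lies in $[0,2]$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$. As in [1], [6], the perturbed operator satisfies
$$P_0^\top\tilde LP_0=L+\tfrac12(EL+LE),\qquad E=E^\top,\quad\|E\|\le\varepsilon\le1,\tag{1}$$
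for a permutation matrix $P_0$.

For $f\in C^1[0,2]$, let $f[\lambda,\mu]$ be the divided difference, with $f[\lambda,\lambda]=f'(\lambda)$. Define
$$k_f(\lambda,\mu)=\frac{\lambda+\mu}2f[\lambda,\mu],\qquad\Lambda(f)=\sup\big\|[k_f(\lambda_i,\lambda_j)]\circ E\big\|.\tag{2}$$
Here $\circ$ is the entrywise product. The supremum runs over all finite lists $\lambda_i\in[0,2]$ and all symmetric $E$ with $\|E\|\le1$. Thus $\Lambda$ is a seminorm that does not involve $N$, and $\Lambda(f)\ge\sup|k_f|=C_{\rm IL}(f)$.

The Daleckii–Krein formula [7] states that, in an eigenbasis of $L$, the derivative of a matrix function is $Df(L)[R]=[f[\lambda_i,\lambda_j]]\circ R$. Hence
$$\big\|Df(L)[\tfrac12(EL+LE)]\big\|\le\Lambda(f)\|E\|.\tag{3}$$

**Definition 1.** A real polynomial $h$ is *admissible* if $h(0)=0$ and $h\le0$ on $[0,2]$. Its *gain* is $\max_{[0,2]}|h|$. An admissible $h$ is *low-pass with ripple* $Q\ge1$ if
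$$|h(\mu)|\le Q|h(\lambda)|\qquad\text{for }0\le\mu\le\lambda\le2.$$
It is a *walk filter* if $h(\lambda)=-\sum_{j=1}^Kb_j[1-(1-\lambda/2)^j]$ with all $b_j\ge0$.

Admissibility is the design constraint of [1]. Monotone admissible filters have $Q=1$. Every admissible filter that is negative on $(0,2]$ is low-pass: writing $h=-\lambda^jr(\lambda)$ with $r>0$ on $[0,2]$, one can take $Q=\max r/\min r$. Walk filters include heat diffusion and the whole explicit family of [1].

### B. Generative Dynamics

The model is
$$dx_t=[h_t(L)x_t+\alpha_t+u_t(x_t;L)]\,dt+\Sigma_t\,dw_t,\qquad t\in[0,1],\tag{4}$$
where $x_0\in L^2$ is independent of the Brownian motion $w$. The coefficients are measurable in $t$, and $\alpha_t$, $\Sigma_t$, $u_t(0;\cdot)$ are bounded in $t$. We use the hypotheses of [1].

- **(A1)** The field $u_t$ is permutation equivariant, and $\alpha_t,\Sigma_t$ are invariant under relabeling.
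- **(A2)** On both graphs, $u_t$ is $M$-Lipschitz in $x$, and $\langle u_t(x)-u_t(y),x-y\rangle\le m\|x-y\|^2$.
- **(A3)** Under (1), $\|u_t(x;P_0^\top\tilde LP_0)-u_t(x;L)\|\le(\Gamma_u\varepsilon+\mathcal O(\varepsilon^2))\|g(x,t)\|$, where $g$ is the temporal conditioning map.

Let $\Phi_t(x_0;L)$ solve (4). The quantity of interest is
$$d_t=\min_PW_2\Big(\mathrm{Law}\,P^\top\Phi_t(x_0;\tilde L),\ \mathrm{Law}\,\Phi_t(P^\top x_0;L)\Big).$$
By [1, Prop. 1], $P_0^\top\Phi_t(x_0;\tilde L)$ has the law of $\Phi_t(P_0^\top x_0;P_0^\top\tilde LP_0)$. We therefore relabel $x_0$ and $\tilde L$ so that $P_0=I$. Following [1], let $x_t$ and $\tilde x_t$ solve (4) on $L$ and $\tilde L$ with the same initial value and noise. Then $d_t\le\|\tilde x_t-x_t\|_{L^2}$.

### C. Problem Formulation

Put
$$\Omega_t=\int_0^te^{ms}ds,\qquad C_{H,t}=\sup_{s\le t}\|x_s\|_{L^2},\qquad C_{u,t}=\sup_{s\le t}\|g(x_s,s)\|_{L^2},$$
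and assume $C_{u,1}<\infty$. For admissible filters, [1, Thm. 1] reads
$$d_t\le\big(\Gamma_H\Omega_tC_{H,t}+\Gamma_u\Omega_tC_{u,t}\big)\varepsilon+\mathcal O(\varepsilon^2),\tag{5}$$
except that [1] also maximizes the trajectory constants over permutations. Our goal is to find the correct size of the first term.

We need one more trajectory constant,
$$B_t=\|x_0\|_{L^2}+\int_0^t\|\alpha_s+u_s(x_s;L)\|_{L^2}\,ds+\Big(\int_0^t\|\Sigma_s\|_F^2\,ds\Big)^{1/2}.$$
It is bounded independently of the filter. Indeed, admissible filters have contractive propagators, so variation of constants gives $C_{H,t}\le B_t$. Grönwall's inequality then gives $B_t\le e^{Mt}B_t^0$, where $B_t^0$ is defined with $u_s(0;L)$ in place of $u_s(x_s;L)$.

## III. Stability Properties

Throughout, $(\mathcal F,\rho)$ denotes either of the following pairs:

- the low-pass filters of order at most $K$ and ripple $Q$, with $\rho=32QK^2$;
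- the walk filters of order at most $K$, with $\rho=1$.

Both classes are closed convex cones. In particular, $\rho$ is unchanged when a filter is amplified.

### A. Upper Bound

We first show that the sensitivity of the propagator saturates.

**Proposition 1.** *If $h\in\mathcal F$ has gain $\kappa$, then*
$$\tfrac12(1-e^{-\kappa})\le\Lambda(e^h)\le\rho\,(1-e^{-\kappa}).$$

*Proof.* See Appendix A.

Two lemmas carry this estimate over to the nonlinear dynamics. The first expresses the drift error through the dissipation.

**Lemma 1.** *Let $h\in\mathcal F$ have gain at most $\kappa$. Put $A=-h(L)$ and $\Delta=Dh(L)[\frac12(EL+LE)]$, with $E$ as in (1). Then $\|\Delta\|\le\rho\kappa\varepsilon$, and*
$$\Delta=A^{1/2}Y+YA^{1/2}\quad\text{for some }Y\text{ with }\|Y\|\le\rho\sqrt\kappa\,\varepsilon.$$

*Proof.* See Appendix B.

For the second, let $T_{s,r}=\exp\int_r^sh_\tau(L)\,d\tau$, define $\tilde T_{s,r}$ likewise from $\tilde L$, and set
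$$\Theta_t=\sup_{r\le s\le t}\|\tilde T_{s,r}-T_{s,r}\|,\qquad G_t=\sup_{s\le t}\|u_s(x_s;\tilde L)-u_s(x_s;L)\|_{L^2}.$$

**Lemma 2.** *Assume (A2), and let $\tilde L$ be any symmetric matrix with $h_s(\tilde L)\preceq\nu I$ for all $s$. With $\Omega_t^\nu=\int_0^te^{(m+\nu)s}ds$,*
$$\|\tilde x_t-x_t\|_{L^2}\le(1+M\Omega_t^\nu)B_t\Theta_t+\Omega_t^\nu G_t.$$

*Proof.* See Appendix C.

We can now state the main result. Write $m^+=\max\{m,0\}$.

**Theorem 1.** *Assume (1) and (A1)–(A3). Let $h_s\in\mathcal F$ have gain at most $\kappa$ for every $s$. Then, for $t\in[0,1]$,*
$$d_t\le\big(\rho\,\Xi_t+\Gamma_u\Omega_tC_{u,t}\big)\varepsilon+\mathcal O(\varepsilon^2),\tag{6}$$
*where*
$$\Xi_t=\min\Big\{\kappa\,\Omega_tC_{H,t},\ \ \sqrt{2\kappa t}\,e^{m^+t}B_t,\ \ (1-e^{-\kappa t})(1+M\Omega_t)B_t\Big\}.$$
*The remainder depends only on $K,\kappa,B_1,C_{u,1}$ and the constants in (A2)–(A3).*

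*Proof.* See Appendix D.

Each entry of $\Xi_t$ improves (5) in a different way. The first removes $\sqrt N$. Since a filter of gain $\kappa$ has $C_{\rm IL}\ge\kappa/2$, for walk filters it replaces $1+\delta\sqrt N$ by at most $2$. The second lowers the growth in the gain to $\sqrt\kappa$, with no factor of $M$. The third is bounded as $\kappa\to\infty$, and its exponential factor still involves only the one-sided constant $m$.

### B. Lower Bounds

For $t=1$, $m=\Gamma_u=0$ and $B_1=1$, the coefficient of $\varepsilon$ in (6) is at most $\sqrt2\rho\min\{\kappa,\sqrt\kappa,1+M\}$. This order is attained for every filter.

**Theorem 2.** *Let $h$ be a time-independent admissible filter of gain $\kappa>0$, and let $M\ge0$. There are a seven-node graph, perturbations (1), and a model satisfying (A1)–(A3) for small $\varepsilon$, with $m=\Gamma_u=0$ and $B_1=1$, such that*
$$\lim_{\varepsilon\to0}\frac{d_1}\varepsilon\ge\frac1{14}\min\{\kappa,\sqrt\kappa,1+M\}.$$

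*Proof.* See Appendix E.

The factor $K^2$ and the low-pass hypothesis are needed even without a learned field.

**Proposition 2.** *Let $u=0$, $\alpha=0$, $\Sigma=0$, and consider time-independent admissible filters $h$.*

1. *The supremum of $\lim_{\varepsilon\to0}d_1/\varepsilon$ over graphs, perturbation directions and deterministic unit vectors $x_0$ equals $\Lambda(e^h)$.*
2. *For every $K\ge1$, some monotone $h$ of order at most $K$ and gain $1$ has $\Lambda(e^h)\ge K^2/(4e)$.*
3. *One has $\sup_{\gamma>0}\Lambda(e^{\gamma h})<\infty$ if and only if $h$ is low-pass for some $Q$.*

*Proof.* See Appendix F.

### C. Finite Perturbations

The filter's share of the remainder in (6) can be made explicit. It vanishes when the error is a reweighting of the edges.

**Proposition 3.** *Assume (A1)–(A2), and let $h_s$ be as in Theorem 1. In both cases below,*
$$d_t\le(1+M\Omega_t)B_t\Theta_t+\Omega_tG_t.$$

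1. *If (1) holds and $\tilde L$ has spectrum in $[0,2]$, then $\Theta_t\le\rho\varepsilon+6K^2\kappa t\,\varepsilon^2$.*
2. *If $\tilde L$ is the normalized Laplacian obtained by multiplying each edge weight by a factor in $[e^{-\beta},e^\beta]$, then $\Theta_t\le2\rho\beta$, for every $\beta$ and every gain.*

*Proof.* See Appendix G.

## IV. Optimal Stabilizing Filters

### A. Design Problem and Optimal Value

Fix $\eta\in(0,2)$ and put $a=\frac12\ln(2/\eta)$. Using the constraints of [1], call $h\in C^1[0,2]$ *feasible* if
$$h(0)=0,\qquad h(\lambda)\le\min\{0,\tfrac12\ln(\eta/\lambda)\}\quad\text{on }(0,2].$$
Schmidt and Mateos minimize $C_{\rm IL}(h)$ and obtain $a/2$, which diverges as $\eta\to0$. By Proposition 2, the worst-case sensitivity of the reference dynamics is instead $\Lambda(e^h)$. This too can be minimized exactly.

**Theorem 3.** *Every feasible $h$ satisfies $\Lambda(e^{th})\ge\frac12(1-e^{-at})$ for $t\in[0,1]$. The response*
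$$h_\star(\lambda)=\ln\frac{(2-\lambda)^2+4e^a\lambda}{(2-\lambda)^2+4e^{2a}\lambda}$$
*is feasible and attains equality for all these $t$. Moreover, there are feasible polynomials $h_K$ of order at most $K$, and $r=r(\eta)<1$, with*
$$\Lambda(e^{th_K})=\tfrac12(1-e^{-at})+\mathcal O(r^K)$$
*uniformly in $t\in[0,1]$. In particular, the infimum of $\Lambda(e^h)$ over feasible polynomials is $\frac12(1-\sqrt{\eta/2})$.*

*Proof.* See Appendix H.

### B. Comparison with Heat Diffusion

Suppose $a\ge1$. The weakest feasible heat filter is $h(\lambda)=-\lambda/(2e\eta)$. Its gain and its integral Lipschitz constant both equal $1/(e\eta)$, which is exponential in $a$. Nevertheless $\Lambda(e^h)\le1$ by Proposition 1. For the reference dynamics alone, heat diffusion is therefore within a factor $2/(1-\sqrt{\eta/2})$ of optimal.

A learned field can widen this gap. In the normalization of Theorem 2, the worst-case sensitivity of heat diffusion has order $\min\{\eta^{-1/2},1+M\}$. Every feasible filter has gain at least $a$, and the walk filters of [1, Prop. 4] have gain exactly $a$. By Theorems 1 and 2, the best possible order is $\min\{\sqrt a,1+M\}$, and those filters attain it up to an absolute constant, uniformly in the graph size.

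## V. Conclusion

Once dissipation is taken into account, the sensitivity caused by a low-pass reference filter grows first like $\kappa$, then like $\sqrt\kappa$, and finally saturates at order $1+M$. The graph size does not enter this law.

The results have limits. We leave the GNN term of (5) unchanged, and a network retrained for another filter may have other constants $M,m,\Gamma_u$. The fields used in Theorem 2 satisfy (A1)–(A3), but we do not claim that a given GNN architecture realizes them. Under (1), our second-order term still depends on the gain. For small graphs and high-order filters outside the walk class, (5) may remain numerically smaller than (6).

## Appendix A: Proof of Proposition 1

If $h(\lambda_*)=-\kappa$, then $|k_{e^h}(0,\lambda_*)|=\frac12(1-e^{-\kappa})$. This proves the lower bound.

**Factorization.** Say that a kernel has *cost* $c(\cdot)$ if it can be written as $k(\lambda,\mu)=\int F_\omega(\lambda)F'_\omega(\mu)\,d\omega$ on some measure space, with $\int|F_\omega(\lambda)|^2d\omega$ and $\int|F'_\omega(\lambda)|^2d\omega$ both at most $c(\lambda)$. For unit vectors $v,v'$, Cauchy–Schwarz gives
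$$|v^\top(k\circ E)v'|\le\|E\|\int\|F_\omega\circ v\|\,\|F'_\omega\circ v'\|\,d\omega\le\|E\|\sup c.$$
Costs add under sums and integrals, multiply under products, and scale with the modulus of a scalar factor. The kernel $\phi(\lambda)\chi(\mu)\pm\chi(\lambda)\phi(\mu)$ has cost $|\phi|^2+|\chi|^2$.

Let $f$ be analytic on and inside a contour surrounding $[0,2]$. Cauchy's formula gives
$$f[\lambda,\mu]=\frac1{2\pi i}\oint\frac{f(z)\,dz}{(z-\lambda)(z-\mu)}.\tag{7}$$
Also,
$$\frac{\lambda+\mu}{2(z-\lambda)(z-\mu)}=\frac1{2z}\Big[\frac\lambda{z-\lambda}\frac z{z-\mu}+\frac z{z-\lambda}\frac\mu{z-\mu}\Big].$$
Therefore
$$\Lambda(f)\le\frac1{4\pi}\sup_{\lambda\in[0,2]}\oint|f(z)|\,\frac{|z|^2+\lambda^2}{|z-\lambda|^2}\,\frac{|dz|}{|z|}.\tag{8}$$

**Low-pass filters, small gain.** Let $\psi=-h\not\equiv0$. Markov's inequality [14] states that $\max|p'|\le(2K^2/r)\max|p|$ on an interval of length $r$, for $\deg p\le K$. Iterating it in Taylor's formula gives, for $0\le x\le r\le2$ and complex $z$,
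$$|\psi(z)-\psi(x)|\le\big(e^{2K^2|z-x|/r}-1\big)\max_{[0,r]}\psi.\tag{9}$$
Consider the curve at distance $K^{-2}$ from $[0,2]$. On it, $|\psi|\le e\kappa$. Its two segments and two semicircles give $\oint|z-\lambda|^{-2}|dz|\le4\pi K^2$. By (7), the kernel $h[\lambda,\mu]$ has cost $2eK^2\kappa\le6K^2\kappa$.

Since $h(L)\preceq0$ and $De^h(L)[R]=\int_0^1e^{sh(L)}Dh(L)[R]\,e^{(1-s)h(L)}ds$, we obtain
$$\|De^h(L)[R]\|\le6K^2\kappa\|R\|\tag{10}$$
for every symmetric $L$ with spectrum in $[0,2]$. Hence $\Lambda(e^h)\le12K^2\kappa$.

**Low-pass filters, arbitrary gain.** Put $\theta=1/(5QK^2)$. We have $\max_{[0,r]}\psi\le Q\psi(r)$ and $Q(e^{2/(5Q)}-1)\le e^{2/5}-1<\frac12$. Thus (9) gives
$$\operatorname{Re}\psi(z)\ge\tfrac12\psi(r)\qquad\text{if }|z-r|\le\theta r,\quad0<r\le2.\tag{11}$$

Let $r_0$ be the largest $r\le2$ with $\max_{|z|=r}|\psi|\le1$. If $r_0<r\le2$, the Schwarz lemma gives $\max_{|z|=r}|\psi|\ge r/r_0$. By (9) with $x=0$, this maximum is at most $Qe^{2K^2}\psi(r)$. So
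$$\tfrac12\psi(r)\ge\frac r{Sr_0},\qquad S=2Qe^{2K^2}.\tag{12}$$
Apply (8) to $f=e^{-\psi}$ on the contour made of the following pieces.

*Two segments $re^{\pm i\theta}$, $r_0\le r\le2$.* These are absent if $r_0=2$. On them,
$$\frac{r^2+\lambda^2}{|z-\lambda|^2}=1+\frac{2\lambda r\cos\theta}{(r-\lambda\cos\theta)^2+\lambda^2\sin^2\theta}.$$
By (11) and (12), the first term contributes at most $\int_{1/S}^\infty e^{-x}dx/x\le1+\ln S$ per segment. Since $|f|\le1$, the second contributes at most $2\pi\cot\theta\le2\pi/\theta$ per segment.

*The arc $r_0e^{i\varphi}$, $\theta\le\varphi\le2\pi-\theta$.* Here $|f|\le e$ and $|z-\lambda|^2\ge(r_0^2+\lambda^2)(1-\max\{\cos\varphi,0\})$. The contribution is at most $e(2\cot(\theta/2)+\pi)\le e(4/\theta+\pi)$.

*The arc centered at $2$ that joins $2e^{-i\theta}$ to $2e^{i\theta}$ outside the disc $|z|<2$.* Its radius is at most $2\theta$, so $|f|\le1$ by (11), and $2\le|z|\le2.4$. Its length is at most $4\pi\theta$, and its distance from $[0,2]$ is at least $2\sin\theta\ge1.98\,\theta$. The contribution is at most $5\pi/\theta$.

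Adding these,
$$\Lambda(e^h)\le\frac1{4\pi}\Big[\frac{9\pi+4e}\theta+2+2\ln S+e\pi\Big]\le20QK^2.$$
The two estimates together give $\Lambda(e^h)\le20QK^2\min\{1,\kappa\}\le32QK^2(1-e^{-\kappa})$.

**Walk filters.** Put $x=1-\lambda/2$, $y=1-\mu/2$ and $f_n(\lambda)=x^n$. Here $\kappa=\sum_jb_j$, and
$$e^h=e^{-\kappa}\exp\Big(\sum_jb_jx^j\Big)=\sum_{n\ge0}\pi_nf_n,$$
with $\pi_n\ge0$, $\sum\pi_n=1$ and $\pi_0=e^{-\kappa}$. Since $k_{f_0}=0$, it suffices to prove $\Lambda(f_n)\le1$ for $n\ge1$. This is clear for $n=1$, where $k_{f_1}=-(\lambda+\mu)/4$.

Let $n\ge2$, $\ell=\lfloor n/2\rfloor$ and $\ell'=n-\ell$. We have
$$-k_{f_n}=\Big(1-\frac{x+y}2\Big)\sum_{j=0}^{n-1}x^jy^{n-1-j}.$$
Write the prefactor as $(1-x)+\frac12(x-y)$ for $j\ge\ell'$, and as $(1-y)-\frac12(x-y)$ for $j<\ell$. The terms containing $x-y$ telescope, leaving
$$-k_{f_n}=\tfrac12(x^\ell-y^\ell)(x^{\ell'}-y^{\ell'})+\sum_{j=\ell}^{n-1}c_j\big[(1-x)x^jy^{n-1-j}+x^{n-1-j}(1-y)y^j\big].\tag{13}$$
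Here $c_j=1$, except that $c_\ell=\frac12$ for odd $n$. Thus $\sum c_j=n/2$. Put $p=x^\ell$, $q=x^{\ell'}$ and
$$s=\sum_jc_j(1-x)x^j=\tfrac12(p+q)-pq\in[0,\tfrac12].$$

For $j\ge\ell$,
$$n(1-x)x^j\le(2\ell+1)\frac{\ell^\ell}{(\ell+1)^{\ell+1}}\le\frac34.$$
Indeed, the middle expression equals $3/4$ at $\ell=1$, and its logarithmic derivative $2/(2\ell+1)-\ln(1+1/\ell)$ is negative. Taking $\phi=\sqrt n(1-x)x^j$ and $\chi=x^{n-1-j}/\sqrt n$ shows that the sum in (13) has cost $\frac34s+\frac12$.

Since $x^\ell-y^\ell=x^\ell(1-y^\ell)-(1-x^\ell)y^\ell$, and likewise for $\ell'$, the first term of (13) has cost
$$\tfrac12[p^2+(1-p)^2][q^2+(1-q)^2]=\tfrac12[(1-2s)^2+(p-q)^2].$$
We have $0\le p-q\le\min\{2s,\frac14\}$. This cost is therefore at most $\frac12[1-2s+s/2]=\frac12-\frac34s$. The total cost is at most $1$. ∎

## Appendix B: Proof of Lemma 1

Assume $h\not\equiv0$, so that $\psi=-h$ is positive on $(0,2]$. Proposition 1 gives $\Lambda(e^{\sigma h})\le\rho(1-e^{-\sigma\kappa})$ for all $\sigma>0$. Since $k_{e^{\sigma h}}/\sigma\to k_h$ pointwise as $\sigma\to0$, we get $\Lambda(h)\le\rho\kappa$. The first claim follows from (3).

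For the second, we use the subordination identity $\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\sigma v})\sigma^{-3/2}d\sigma$. Set
$$n(\lambda,\mu)=\frac1{2\sqrt\pi}\int_0^\infty k_{e^{\sigma h}}(\lambda,\mu)\,\sigma^{-3/2}d\sigma.$$
Away from $(0,0)$ we have $n=-k_{\sqrt\psi}$. Hence
$$k_h(\lambda,\mu)=\big(\sqrt{\psi(\lambda)}+\sqrt{\psi(\mu)}\big)\,n(\lambda,\mu),$$
and at $(0,0)$ both sides vanish. Take $Y=[n(\lambda_i,\lambda_j)]\circ E$ in an eigenbasis of $L$. It satisfies the required identity, and
$$\|Y\|\le\frac{\rho\varepsilon}{2\sqrt\pi}\int_0^\infty(1-e^{-\sigma\kappa})\sigma^{-3/2}d\sigma=\rho\sqrt\kappa\,\varepsilon.\qquad∎$$

## Appendix C: Proof of Lemma 2

We use the following form of Grönwall's inequality. Suppose that $Z,q\ge0$, $Z(0)=0$, $Z^2$ is absolutely continuous, and $\frac12(Z^2)'\le mZ^2+\frac12p^2+qZ$. Then
$$Z(t)\le\Big(\int_0^te^{2m(t-s)}p^2\,ds\Big)^{1/2}+\int_0^te^{m(t-s)}q\,ds.\tag{14}$$
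To see this, multiply $Z,p,q$ by $e^{-ms}$ to reduce to $m=0$. For $c>0$, the function $V(s)=c+\int_0^tp^2+2\int_0^sqZ$ dominates $Z^2$ on $[0,t]$. So $(\sqrt V)'\le q$. Integrate and let $c\to0$.

Put $F_r=\alpha_r+u_r(x_r;L)$. The matrices $h_s(L)$ commute with one another, so
$$x_s=T_{s,0}x_0+\int_0^sT_{s,r}(F_r\,dr+\Sigma_r\,dw_r).$$
Define $y_s$ by the same formula with $\tilde T$ in place of $T$, keeping the same $F_r$. Minkowski's inequality and the Itô isometry give $\|y_s-x_s\|_{L^2}\le\Theta_tB_t$ for $s\le t$.

The difference $v_s=\tilde x_s-y_s$ starts at zero and satisfies
$$\dot v=h_s(\tilde L)v+[u_s(\tilde x;\tilde L)-u_s(y;\tilde L)]+[u_s(y;\tilde L)-u_s(x;\tilde L)]+[u_s(x;\tilde L)-u_s(x;L)].$$
Apply the one-sided bound to the first bracket and the Lipschitz bound to the second. For $Z=\|v\|_{L^2}$, this gives
$$\tfrac12(Z^2)'\le(m+\nu)Z^2+(M\Theta_tB_t+G_t)Z.$$
By (14), $Z(t)\le\Omega_t^\nu(M\Theta_tB_t+G_t)$. Adding $\|y_t-x_t\|_{L^2}$ finishes the proof. ∎

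## Appendix D: Proof of Theorem 1

The coefficients of $h_s$ are bounded in terms of $K$ and $\kappa$. Also $\|L\|\le2$ and $\|\tilde L-L\|\le2\varepsilon$. Expanding in power series shows that $h_s(\tilde L)$ and $\tilde T_{s,r}$ equal their first-order expansions at $L$ up to $\mathcal O(\varepsilon^2)$, uniformly in $N,r,s$. In particular, $h_s(\tilde L)\preceq\nu I$ with $\nu=\mathcal O(\varepsilon)$.

**Third entry.** The polynomial $\int_r^sh_\tau\,d\tau$ belongs to $\mathcal F$ and has gain at most $\kappa t$. Proposition 1 and (3) give $\Theta_t\le\rho(1-e^{-\kappa t})\varepsilon+\mathcal O(\varepsilon^2)$. By (A3), $G_t\le\Gamma_uC_{u,t}\varepsilon+\mathcal O(\varepsilon^2)$. Apply Lemma 2, noting that $\Omega_t^\nu=\Omega_t+\mathcal O(\varepsilon)$.

**First entry.** Put $z=\tilde x-x$ and $Z=\|z\|_{L^2}$. Let $A_s,\Delta_s$ be the matrices of Lemma 1 for $h_s$. Then
$$\dot z=-A_sz+[h_s(\tilde L)-h_s(L)](x+z)+u_s(\tilde x;\tilde L)-u_s(x;L).$$
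By (A2), (A3) and (14), $Z=\mathcal O(\varepsilon)$. The second term on the right is therefore $\Delta_sx+\mathcal O(\varepsilon^2)$ in $L^2$. For $s\le t$, it follows that
$$\tfrac12(Z^2)'\le-\|A_s^{1/2}z\|_{L^2}^2+\mathbb E\langle z,\Delta_sx\rangle+mZ^2+\gamma Z,\tag{15}$$
where $\gamma=\Gamma_uC_{u,t}\varepsilon+\mathcal O(\varepsilon^2)$. Drop the negative term, use $\|\Delta_s\|\le\rho\kappa\varepsilon$, and apply (14). This gives the first entry.

**Second entry.** Put $\zeta=\rho\sqrt\kappa\,\varepsilon$ and $D_s=\|A_s^{1/2}x_s\|_{L^2}$. By Lemma 1,
$$\mathbb E\langle z,\Delta_sx\rangle\le\zeta B_t\|A_s^{1/2}z\|_{L^2}+\zeta D_sZ.$$
Completing the square in (15) yields
$$\tfrac12(Z^2)'\le mZ^2+\tfrac14\zeta^2B_t^2+(\zeta D_s+\gamma)Z.\tag{16}$$

It remains to bound the dissipation of the nominal process. Let $\varphi_s=\|F_s\|_{L^2}$, with $F_s$ as in Appendix C, and let $c=B_t-\int_0^t\varphi$. Then $\|x_s\|_{L^2}\le c+\int_0^s\varphi$ for $s\le t$. Itô's formula for $\frac12\|x_s\|^2$ gives
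$$\int_0^tD_s^2\,ds\le\tfrac12c^2+\int_0^t\varphi_s\Big(c+\int_0^s\varphi\Big)ds=\tfrac12B_t^2.$$
Thus $\int_0^tD_s\,ds\le B_t\sqrt{t/2}$. Applying (14) to (16),
$$Z(t)\le2e^{m^+t}\zeta B_t\sqrt{t/2}+\Omega_t\gamma,$$
which is the second entry. ∎

## Appendix E: Proof of Theorem 2

**The graph.** Choose $\lambda_*\in(0,2]$ with $h(\lambda_*)=-\kappa$. Take the disjoint union of a three-node path with weights $(1,2)$ and a four-node path with weights $(1,b,2)$. Their normalized Laplacian spectra are $\{0,1,2\}$ and $\{0,1-\sigma,1+\sigma,2\}$, where $\sigma^2=2/((1+b)(2+b))$. As $b$ ranges over $(0,\infty)$, $\sigma$ ranges over $(0,1)$. So we can make $\lambda_*$ an eigenvalue.

The components have different sizes, and neither block of $L$ is symmetric under reflection. Hence only the identity permutation fixes $L$. Choose orthonormal $e_1,e_2\in\ker L$ and a unit eigenvector $e_3$ for $\lambda_*$.

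**The model.** Let $x_0=e_1$, $\alpha=0$, $\Sigma=0$, and
$$E=\varepsilon(e_1e_3^\top+e_3e_1^\top),\qquad J=\omega(e_2e_3^\top-e_3e_2^\top),\quad0\le\omega\le M.$$
Set $u(x;L')=\sum_P\chi(\|P^\top L'P-L\|)\,PJP^\top x$, where the smooth cutoff $\chi$ equals $1$ near zero and has sufficiently small support. This field is equivariant and equals $Jx$ for all $L'$ near $L$. Since $J$ is skew-symmetric, (A2) and (A3) hold with $m=\Gamma_u=0$. The nominal solution is $x_t=e_1$, so $B_1=1$.

**The minimum over permutations.** For deterministic dynamics with a deterministic initial value, $d_1$ is the distance from $\tilde x_1$ to the finite set $\{P\Phi_1(P^\top x_0;L)\}_P$. This set contains $x_1$ and does not depend on $\varepsilon$, while $\tilde x_1\to x_1$. Hence
$$d_1=\|\tilde x_1-x_1\|\quad\text{for small }\varepsilon.\tag{17}$$

**The response.** Since $k_h(0,\lambda_*)=-\kappa/2$, differentiating the linear equation in $\varepsilon$ gives $\tilde x_t=e_1-\varepsilon(p(t)e_2+q(t)e_3)+\mathcal O(\varepsilon^2)$, where
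$$\dot p=\omega q,\qquad\dot q=-\kappa q-\omega p+\kappa/2,\qquad p(0)=q(0)=0.$$
The choice $\omega=0$ gives $q(1)=\frac12(1-e^{-\kappa})\ge\frac14\min\{\kappa,1\}$. This settles the cases $\kappa\le1$ and $M=0$.

Otherwise, take $\omega=\min\{M,\sqrt\kappa/2\}$. Then $\ddot q+\kappa\dot q+\omega^2q=0$ has real characteristic roots, with $q(0)=0<\dot q(0)$. So $q\ge0$, and $p$ is nonnegative and nondecreasing. In particular, $q(1)\le\frac12(1-e^{-\kappa})$. Integrating the equation for $q$ gives
$$\frac\kappa2=q(1)+\frac\kappa\omega p(1)+\omega\int_0^1p\le\frac{1-e^{-\kappa}}2+\frac{5\kappa}{4\omega}p(1).$$
For $\kappa\ge1$ we have $\kappa-1+e^{-\kappa}\ge\kappa/e$. Hence $p(1)\ge2\omega/(5e)\ge\omega/7$. The better of the two choices of $\omega$ gives a limit of at least
$$\max\big\{\tfrac14,\ \tfrac17\min\{M,\sqrt\kappa/2\}\big\}\ge\tfrac1{14}\min\{\sqrt\kappa,1+M\}.\qquad∎$$

## Appendix F: Proof of Proposition 2

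*Part 1.* The upper bound follows from (3). Conversely, every finite list in $[0,2]$ occurs, with multiplicity, in the spectrum of a disjoint union of the graphs of Appendix E. Place a matrix $E$ from (2) on the span of the corresponding eigenvectors, and perturb by $\varepsilon E$. Take for $x_0$ a top singular vector of $k_{e^h}\circ E$. By (17), $d_1/\varepsilon\to\|k_{e^h}\circ E\|$.

*Part 2.* Let $n=\lceil K/2\rceil$ and $p=\sum_{j<n}(2j+1)P_j$, where the $P_j$ are the Legendre polynomials. Then $p(1)=n^2$ and $\int_{-1}^1p^2=2n^2$. The filter
$$h(\lambda)=-\frac1{2n^2}\int_0^\lambda p(s-1)^2\,ds$$
is monotone, has gain $1$, and has order $2n-1\le K$. It satisfies $|k_{e^h}(2,2)|=n^2/e\ge K^2/(4e)$.

*Part 3.* Sufficiency is Proposition 1. If $h$ is not low-pass, then $h\not\equiv0$, and by the remark after Definition 1 it has a zero $\lambda_0\in(0,2]$. For every $\mu$ with $h(\mu)<0$,
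$$\lim_{\gamma\to\infty}|k_{e^{\gamma h}}(\lambda_0,\mu)|=\frac{\lambda_0+\mu}{2|\lambda_0-\mu|}.$$
Such $\mu$ can be taken arbitrarily close to $\lambda_0$, so $\Lambda(e^{\gamma h})\to\infty$. ∎

## Appendix G: Proof of Proposition 3

In both cases, Lemma 2 applies with $\nu=0$. To bound $\Theta_t$, fix $f=\exp\int_r^sh_\sigma\,d\sigma$. We integrate $Df(L_\tau)[\dot L_\tau]$ along a path from $L$ to $\tilde L$ whose spectra lie in $[0,2]$.

*Part 1.* Put $R=\tilde L-L$ and $L_\tau=L+\tau R$. Then
$$\dot L_\tau=\tfrac12(EL_\tau+L_\tau E)-\tfrac\tau2(ER+RE),$$
and the last term has norm at most $2\tau\varepsilon^2$. Use (3) and Proposition 1 on the first term, and (10) on the second. Integration over $[0,1]$ gives the claim.

*Part 2.* Interpolate the logarithms of the edge weights linearly. Let $\mathcal D$ and $\mathcal L$ be the degree matrix and combinatorial Laplacian along this path. Then
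$$\dot L_\tau=-\tfrac12(FL_\tau+L_\tau F)+Y,\qquad F=\mathcal D^{-1}\dot{\mathcal D},\quad Y=\mathcal D^{-1/2}\dot{\mathcal L}\,\mathcal D^{-1/2}.$$
Every weight has logarithmic derivative in $[-\beta,\beta]$. So $\|F\|\le\beta$ and $-\beta L_\tau\preceq Y\preceq\beta L_\tau$. In particular, $Y$ vanishes on $\ker L_\tau$.

The integral $F'=2\int_0^\infty e^{-\sigma L_\tau}Ye^{-\sigma L_\tau}d\sigma$ therefore converges. It satisfies $Y=\frac12(F'L_\tau+L_\tau F')$ and $-\beta I\preceq F'\preceq\beta I$. Thus $\dot L_\tau$ has the form in (3), with $E=F'-F$ of norm at most $2\beta$. Integration gives $\Theta_t\le2\rho\beta$. ∎

## Appendix H: Proof of Theorem 3

**Lower bound.** We use the endpoint test of [1]. Feasibility gives $h(2)\le-a$, so $\Lambda(e^{th})\ge|k_{e^{th}}(0,2)|\ge\frac12(1-e^{-at})$.

**An extremal family.** Put $x=\lambda/2$, $y=\mu/2$, and for $b\ge2$ let
$$D(x)=(1-x)^2+bx,\qquad g_b(\lambda)=\frac{(1-x)^2}{D(x)}.$$
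From $xD(y)-yD(x)=(x-y)(1-xy)$ we obtain
$$-k_{g_b}(\lambda,\mu)=\frac12\cdot\frac{bx(1-y^2)+(1-x^2)by}{D(x)D(y)}.$$
This kernel has cost $[b^2x^2+(1-x^2)^2]/(2D(x)^2)$. Since
$$D(x)^2-b^2x^2-(1-x^2)^2=2(b-2)x(1-x)^2\ge0,$$
we have $\Lambda(g_b)\le\frac12$.

**Optimality.** Let $v=x/(1-x)^2$, $p=e^{-2a}/2$ and $q=e^{-a}/2$. Then $g_b=1/(1+bv)$ and $e^{h_\star}=e^{-a}(v+q)/(v+p)$, with values at $x=1$ taken by continuity. In particular,
$$e^{h_\star}=e^{-a}+(1-e^{-a})\,g_{1/p}.\tag{18}$$
For $0<t<1$, Cauchy's formula around the cut $[-q,-p]$ gives
$$\Big(\frac{v+q}{v+p}\Big)^t=1+\frac{\sin\pi t}\pi\int_p^q\Big(\frac{q-s}{s-p}\Big)^t\frac{ds}{v+s}.$$
Here $1/(v+s)=g_{1/s}/s$ and $1/s\ge2$. So for $0<t\le1$, the function $e^{th_\star}-e^{-at}$ is a positive mixture of functions $g_b$ with $b\ge2$. Evaluating at $\lambda=0$ shows that the total mass is $1-e^{-at}$. Hence $\Lambda(e^{th_\star})\le\frac12(1-e^{-at})$.

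**Feasibility.** Clearly $h_\star(0)=0$ and $h_\star\le0$. Take $b=1/p=2e^{2a}$. The inequality $D(x)\ge2(1-x)\sqrt{bx}$ gives
$$g_b\le\frac{1-x}{2\sqrt{bx}}\le\frac{1-\sqrt x}{\sqrt{bx}}\le e^{-a}(x^{-1/2}-1).$$
By (18), $e^{h_\star}\le e^{-a}x^{-1/2}=\sqrt{\eta/\lambda}$.

**Polynomial filters.** The function $h_\star(\lambda)/\lambda$ is analytic near $[0,2]$. By Bernstein's theorem [15, Ch. 8], its Chebyshev coefficients decay geometrically. Its truncations $p_K$ of degree $K-1$ therefore approximate it within $\delta_K=\mathcal O(r^K)$, for some $r<1$, on a fixed filled ellipse surrounding $[0,2]$.

Put $h_K(\lambda)=\lambda(p_K(\lambda)-\delta_K)$. Then $h_K(0)=0$ and $h_K\le h_\star$ on $[0,2]$, so $h_K$ is feasible. Applying (8) on the ellipse gives $\Lambda(e^{th_K}-e^{th_\star})=\mathcal O(r^K)$, uniformly in $t\in[0,1]$. ∎
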